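\documentclass{article}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{rem}{Remark}
\newenvironment{remark}{\begin{rem}\rm}{\hfill$\bullet$\end{rem}}
\newenvironment{proof}{\noindent{\it Proof: }}{\hfill$\blacksquare$\medskip}

\begin{document}

\title{\LARGE\bf A Short Proof of Global Uniform Ultimate Boundedness for Networks of State Strictly Semi-Passive Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note concerns $n$ possibly different systems
\begin{equation}\label{node}
\dot x_i=f_i(x_i)+u_i,\qquad x_i,u_i\in\mathbb R^p,\quad i\in\{1,\dots,n\},
\end{equation}
with continuous $f_i$, coupled through
\begin{equation}\label{coupling}
u_i=-\gamma\sum_{j=1}^n a_{ij}(x_i-x_j),\qquad \gamma>0,\quad a_{ij}\ge 0.
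\end{equation}
Lazri, Maghenem, Panteley and Lor\'{\i}a \cite{LMPL} showed that the solutions are globally ultimately bounded, uniformly in $\gamma\ge\gamma_o>0$, when every map $u_i\mapsto x_i$ is state strictly semi-passive and the graph has a directed spanning tree. We give a short, elementary proof of their theorem. Evaluating the dissipation inequality at a single input shows that each $f_i$ points inwards outside a ball. It follows that no node can be the first to touch a slowly shrinking sphere. The proof uses no graph theory or matrix theory. Under the same semi-passivity assumption it applies to every directed graph, and its explicit bounds depend neither on the gain nor on the weights.
\end{abstract}

\section{Preliminaries}

\textbf{Notations.} We write $|\cdot|$ for the Euclidean norm and $x\in\mathbb R^{np}$ for the vector obtained by stacking $x_1,\dots,x_n$, so that $|x|^2=\sum_i|x_i|^2$. The class $\mathcal K_\infty$ consists of the increasing homeomorphisms of $\mathbb R_{\ge0}$.

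\medskip\noindent
\textbf{Solutions.} The network is autonomous, so the initial time is taken to be zero. Its vector field is continuous, so solutions are continuously differentiable, but they need not be unique. All statements below concern every solution that is maximal in forward time. The only result we quote is the classical existence and continuation theorem, recalled in the Appendix.

\section{Problem formulation}

Substituting \eqref{coupling} into \eqref{node} gives
\begin{equation}\label{closed}
\dot x_i=f_i(x_i)-\gamma\sum_{j=1}^n a_{ij}(x_i-x_j),\qquad i\in\{1,\dots,n\}.
\end{equation}
The graph of this network has an edge from $j$ to $i$ when $a_{ij}>0$. Two properties of \eqref{closed} are studied in \cite{LMPL}.

\begin{enumerate}[label={(P\arabic*)},leftmargin=*]
\item\label{P1} \textit{Global uniform boundedness.} To each $r_o>0$ and $\gamma_o>0$ there corresponds $R\ge r_o$ such that
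\[
\gamma\ge\gamma_o,\quad |x(0)|\le r_o\quad\Longrightarrow\quad |x(t)|\le R\quad\forall t\ge0 .
\]
\item\label{P2} \textit{Global uniform ultimate boundedness.} To each $\gamma_o>0$ there corresponds $r>0$ with the following property: for each $r_o>0$ there is $T=T(r_o,\gamma_o)\ge0$ such that
\[
\gamma\ge\gamma_o,\quad |x(0)|\le r_o\quad\Longrightarrow\quad |x(t)|\le r\quad\forall t\ge T .
\]
\end{enumerate}

The hypothesis on the nodes is \cite[Assumption 2]{LMPL}, with the derivative $\dot V_i$ along \eqref{node} written out. Like any passivity property, it concerns the open-loop map $u_i\mapsto x_i$, whose input is free.

\begin{assumption}[State strict semi-passivity]\label{ass}
For every $i$ there are $\rho_i>0$, a $C^1$ function $V_i:\mathbb R^p\to\mathbb R_{\ge0}$ with $V_i(x_i)\ge\underline\alpha_i(|x_i|)$ for some $\underline\alpha_i\in\mathcal K_\infty$, and continuous functions $H_i:\mathbb R^p\to\mathbb R$ and $\psi_i:\mathbb R_{\ge0}\to\mathbb R_{>0}$, such that
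\begin{equation}\label{diss}
\dot V_i=\nabla V_i(x_i)^\top\big(f_i(x_i)+u_i\big)\le 2u_i^\top x_i-H_i(x_i)\qquad\forall x_i,u_i\in\mathbb R^p,
\end{equation}
and $H_i(x_i)\ge\psi_i(|x_i|)$ whenever $|x_i|\ge\rho_i$.
\end{assumption}

Theorem 1 of \cite{LMPL} states that \ref{P2} holds under Assumption \ref{ass} if the graph is connected and has a directed spanning tree. It is written for $p=1$, and the case $p>1$ is indicated in a footnote. We treat all $p\ge1$ and impose no condition on the graph.

\begin{remark}
For semi-passivity and its use in bounding coupled systems, see \cite{Pog,PGN}. The earlier proofs that we know for directed graphs rest on weighted sums of the storage functions. For a strongly connected graph the weights come from a left null vector of the Laplacian; see \cite[Proposition 2]{PL} and the discussion of its proof in \cite{LPL}. For a fixed gain and a graph with a spanning tree, \cite{LPL} treats boundedness one strongly connected component at a time. The proof in \cite{LMPL} splits the network into leaders and followers. It bounds the leaders by separate estimates near and far from the consensus subspace, using a spectral gap. It then bounds the followers, before and after the leaders' transient, using a diagonal Lyapunov inequality for $M$-matrices. None of these steps is needed below.
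\end{remark}

\section{Main result}

Let $\rho:=\max_i\rho_i$. Given $r_o>0$, define
\begin{equation}\label{constants}
s:=r_o+\rho,\qquad c:=\frac12\,\min_{1\le i\le n}\ \min_{\rho\le\sigma\le s}\psi_i(\sigma).
\end{equation}
Since the $\psi_i$ are continuous and positive, $c>0$. These constants involve neither $\gamma$ nor the $a_{ij}$.

\begin{theorem}[Uniform ultimate boundedness]\label{thm}
Let Assumption \ref{ass} hold, and let $\gamma>0$ and $a_{ij}\ge0$ be arbitrary. Every solution of \eqref{closed} with $|x(0)|\le r_o$ is defined for all $t\ge0$ and satisfies
\begin{equation}\label{bound}
|x_i(t)|^2<b(t):=\max\{s^2-ct,\ \rho^2\}\qquad\forall i\in\{1,\dots,n\}.
\end{equation}
In particular, Property \ref{P2} holds with $r=\sqrt n\,\rho$ and $T=s^2/c$.
\end{theorem}

\begin{proof}
1) \textit{Each $f_i$ points inwards.} At $u_i=-f_i(x_i)$ the left-hand side of \eqref{diss} vanishes. Therefore
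\begin{equation}\label{inward}
2x_i^\top f_i(x_i)\le-H_i(x_i)\le-2c\qquad\text{whenever }\rho\le|x_i|\le s .
\end{equation}
This is a property of the function $f_i$, valid whatever input is applied.

\smallskip\noindent
2) \textit{No node reaches the level $b$.} Consider a solution of \eqref{closed} with $|x(0)|\le r_o$. Inequality \eqref{bound} holds at $t=0$ because $r_o<s$. Suppose that it fails somewhere on the interval of existence. By continuity there is a first time $\tau>0$ at which it fails, and an index $i$ such that
\[
|x_j(\tau)|^2\le b(\tau)=|x_i(\tau)|^2\qquad\forall j .
\]
At time $\tau$ we thus have $\rho\le|x_i|\le s$ and, by the Cauchy--Schwarz inequality, $x_i^\top x_j\le|x_i|^2$ for all $j$. Hence, by \eqref{closed} and \eqref{inward},
\begin{equation}\label{slope}
\frac{d}{dt}|x_i|^2=2x_i^\top f_i(x_i)-2\gamma\sum_{j=1}^n a_{ij}\big(|x_i|^2-x_i^\top x_j\big)\le-2c\qquad\text{at }t=\tau .
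\end{equation}
However, \eqref{bound} holds before $\tau$, and $b$ decreases at rate at most $c$, so
\[
\frac{|x_i(\tau)|^2-|x_i(t)|^2}{\tau-t}>\frac{b(\tau)-b(t)}{\tau-t}\ge-c\qquad\forall t\in[0,\tau).
\]
Letting $t\uparrow\tau$ contradicts \eqref{slope}.

Thus \eqref{bound} holds on the whole interval of existence. The solution is then bounded, so it is defined for all $t\ge0$ by Lemma \ref{ode}. For $t\ge s^2/c$ we have $b(t)=\rho^2$, and summing \eqref{bound} over $i$ gives $|x(t)|\le\sqrt n\,\rho$.
\end{proof}

The same estimate gives \cite[Corollary 1]{LMPL}, again for any graph.

\begin{corollary}[Uniform boundedness]
If Assumption \ref{ass} holds, then, for arbitrary weights $a_{ij}\ge0$, the network \eqref{closed} has Property \ref{P1} with $R=\sqrt n\,(r_o+\rho)$.
\end{corollary}

\begin{proof}
Sum \eqref{bound} over $i$ and use $b(t)\le s^2$.
\end{proof}

\begin{remark}
The ingredients of Step 2 are classical. Arguing at a first contact time is standard for differential inequalities \cite{Walter}, and the fact that diffusive coupling cannot push an extreme node outwards is basic in consensus theory \cite{Moreau,LFM}. The closest statement that we know is \cite[Lemma 1]{YMSHJ}: for identical nodes with a convex Lyapunov function $\varphi$, the quantity $\max_i\varphi(x_i)$ does not increase along the network. A maximum of local Lyapunov functions is also used in \cite{ACF}, for heterogeneous linear nodes.

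Step 1 is what makes such an argument available here, where each node seems to have its own storage function. In fact, both sides of \eqref{diss} are affine in $u_i$, so their slopes must agree, as in the nonlinear Kalman--Yakubovich--Popov conditions \cite{HM}. Hence every $V_i$ equals $|x_i|^2$ up to a constant. This relies on the setting of \cite{LMPL}, in which the input acts on the whole state and the output is the state. We make no claim about semi-passive systems coupled through only part of their state.
\end{remark}

\begin{remark}
No ultimate bound that depends only on $n$ and $\rho$ is smaller than $\sqrt n\,\rho$. To see this, fix $z\in\mathbb R^p$ with $|z|<\rho$ and let $f_i(x_i):=z-x_i$. Assumption \ref{ass} holds with $V_i=|x_i|^2$, $H_i=2x_i^\top(x_i-z)$, $\rho_i=\rho$ and $\psi_i\equiv2\rho(\rho-|z|)$. For every graph and gain, $x_1=\dots=x_n=z$ is an equilibrium of \eqref{closed}. Its norm is $\sqrt n\,|z|$, and $|z|$ can be arbitrarily close to $\rho$.
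\end{remark}

\section*{Appendix}

We recall Peano's existence theorem and the continuation theorem; see \cite[Chapter II]{Hartman}.

\begin{lemma}\label{ode}
Let $G:\mathbb R^m\to\mathbb R^m$ be continuous. For every initial value $x(0)$, the equation $\dot x=G(x)$ has at least one maximal solution. Every maximal solution is defined on an interval $[0,\omega)$ with $0<\omega\le\infty$, and if it is bounded on this interval, then $\omega=\infty$.
\end{lemma}

\end{document}
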